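# Order-Optimal Bounds on the Server Bandwidth Saved by Network Coding in Dynamic Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how much server bandwidth network coding can save when a file is distributed to $N$ heterogeneous peers that join and leave. The network is fully connected and centrally scheduled, the file is divisible, and latency is neglected. Each peer's upload bandwidth is at most its download bandwidth, which is at most $D$.

Suppose that the future is known and each receiver downloads in one session with constant download bandwidth. Then all download times achievable by any code are achievable by plain forwarding after adding $7D$ to the server bandwidth, regardless of $N$. An addition arbitrarily close to $D/3$ can be necessary. With $m$ sessions per receiver, the worst-case saving is $\Theta(D\min\{m,\log N\})$. It is $\Theta(D\log^2N)$ when the future is unknown, receivers may reconnect, and forwarding may leave each receiver short of an $N^{-2}$ fraction of the file. Finally, for known arrivals and fixed bandwidths, a randomized polynomial-time algorithm finds download times whose weighted average is at most $1+\varepsilon$ times the coded optimum. Forwarding achieves these times with a polylogarithmic multiple of $D$ added to the server.

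## I. Introduction

Peer-to-peer (P2P) systems let a small server deliver a large file to many users by employing the users' own upload links. An upload link is useful only when its owner holds something that another peer needs. This is hardest to arrange under *churn*, when peers join and leave. Rateless codes [3] and network coding [2] avoid the difficulty by making packets interchangeable, and churn is one of the main arguments for using them.

The theory is best developed for a fixed set of peers. Forwarding then minimizes the time at which the last peer finishes [4]–[7]. For individual download times under upload constraints, Wu, Hu, Li and Chou [8] characterize the achievable region for each finishing order by means of network coding.

Xie, van der Schaar and Wesel [1] study the weighted average download time (WADT) under both upload and download constraints. For static networks in which every peer's download rate is at least its upload bandwidth, they match a bandwidth-counting bound at the expense of one peer's upload bandwidth at the server. They invoke network coding to turn *budgeted* rates into *actual* rates, and they leave heterogeneous networks with churn open. Their later paper [9] lets rates vary in time but keeps the set of peers fixed. Arrivals and download constraints are also raised as open directions in [7].

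In changing networks, gains from coding have been shown by simulation [2] and by example [10]. I know of no earlier worst-case characterization of these gains for the P2P model. The recent $O(\log N)$ bound on the coding gain in broadcast time [11] concerns a fixed graph with edge capacities and a common completion time.

This paper measures the gain by the server bandwidth that must be added to a forwarding scheme to match a coded one. The peers' bandwidths are not increased. Let $D$ bound the download bandwidths. In the model of Section II, the results are as follows.

1. If the future is known and each receiver has one session of constant download bandwidth, an addition of $7D$ suffices. Thus a linear program describes the achievable download times to within seven peers' worth of server bandwidth. A server that can feed a hundred peers at rate $D$ needs at most 7% more bandwidth to dispense with coding.
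2. If the future is known and each receiver has up to $m$ sessions, the worst-case addition is $\Theta(D\min\{m,\log N\})$. For unrestricted $m$ it is $(1+o(1))D\ln N$.
3. If the future is unknown and receivers may reconnect, delivering all but an $\eta$ fraction of the file requires an addition of $\Theta(D\log^2(1/\eta))$ in the worst case.
4. For known arrivals and fixed bandwidths, download times with WADT at most $1+\varepsilon$ times the coded optimum can be computed in polynomial time, given a polylogarithmic addition.

The main obstacle is the coupon-collector effect familiar from uncoded data carousels [3], which suggests a logarithmic loss. For single sessions it can be avoided. The rates can always be chosen by water-filling against one common price per time slot. The slots in which a receiver exceeds any given rate then form a bottomless rectangle in the time–price plane, and a coloring theorem of Asinowski et al. [12] applies to all receivers at once.

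Several other ideas are borrowed. Using geometry to remove a logarithm is in the spirit of [13], [14]. Sampling from a shared Poisson process is a standard coupling [15], [16]. The relay trees extend Mutualcast [4], and the online scheme repeats data at frequencies like those of harmonic broadcasting [17].

Section II defines the model. Section III develops the structure of uncoded schemes. Section IV proves the upper and lower bounds, Section V treats the WADT, and Section VI concludes.

## II. Setup and Problem Definition

A server with upload bandwidth $S$ holds an incompressible, arbitrarily divisible file of size 1. The file is identified with $[0,1]$, and a point of it is called a *piece*. There are $N$ peers, all initially empty.

Time consists of finitely many *epochs*, and epoch $e$ has length $\Delta_e$. During epoch $e$, peer $i$ has upload bandwidth $u_i(e)$ and download bandwidth $d_i(e)$, where
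$$0\le u_i(e)\le d_i(e)\le D .$$
An absent peer has $d_i(e)=0$ and keeps its data. Some peers are *receivers*, and receiver $i$ must obtain the file by a deadline $T_i$, which is an epoch boundary. The other peers are *helpers* and have no demand.

As in [1], peers cooperate, any two present nodes can communicate, and transmission delays are neglected. Data can therefore be forwarded in the epoch in which it arrives. A scheme may subdivide epochs. Except in Sections IV-C and IV-D, all bandwidths and deadlines are known in advance.

**Definition 1 (session).** A session of receiver $i$ is a maximal time interval before $T_i$ on which $d_i$ is constant and positive.

The letter $m$ denotes an upper bound on the number of sessions of a receiver. If each peer joins once, keeps its bandwidths, and leaves once, then $m=1$. Variations in upload bandwidths, or in the presence of helpers, do not affect $m$.

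**Definition 2 (coded and uncoded schemes).** In a coded scheme, nodes follow a schedule that does not depend on the file's contents and transmit arbitrary functions of the data they hold. In an uncoded scheme, the file is partitioned into finitely many chunks, and nodes only copy chunks.

**Definition 3 (budget).** A budget for server bandwidth $S$ is a family of rates $r_i(e)$, equal to zero for helpers and after deadlines, such that
$$0\le r_i(e)\le d_i(e),\qquad \sum_i r_i(e)\le S+\sum_i u_i(e) \tag{1}$$
in every epoch, and
$$\sum_e r_i(e)\Delta_e=1\quad\text{for every receiver } i. \tag{2}$$

Condition (1) is the bandwidth-counting relaxation of [1], [9], imposed in each epoch. It does not require $r_i\ge u_i$.

Let $S_{\rm bud}$ be the least $S\ge0$ for which a budget exists. It is the value of a linear program, and only networks for which it is finite are considered. Let $S_{\rm cod}$ and $S_{\rm unc}$ be the infima of the server bandwidths with which coded and uncoded schemes, respectively, meet all deadlines.

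**Lemma 1.** $S_{\rm bud}\le S_{\rm cod}\le S_{\rm unc}$.

*Proof:* A receiver that decodes by $T_i$ has downloaded at least one unit of data by then. Let $r_i(e)\Delta_e$ be the part of its first unit that arrives in epoch $e$. Then (2) holds, and (1) holds because everything downloaded is uploaded by some node. The second inequality holds because uncoded schemes are special coded schemes. Q.E.D.

## III. Structure of Uncoded Schemes

### A. The three-level overlay network

The first lemma shows that, within an epoch, the only cost beyond the budget is one server copy of each distinct block in circulation.

**Lemma 2.** Consider an epoch of length $\Delta$. The server holds finitely many blocks of total size at most $\Lambda\Delta$, each addressed to a set of peers. Suppose the blocks addressed to peer $i$ have total size $r_i\Delta$, where the rates $r_i$ satisfy (1). Then server bandwidth $S+\Lambda$ suffices to deliver all blocks, by splitting them and forwarding the parts along trees of depth at most three.

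*Proof:* Give the server index 0. Put $g_0=S$, $g_i=(u_i-r_i)^+$ for each peer, and $g=\sum_{j\ge0}g_j$. By (1),
$$\sum_i(r_i-u_i)^+\le g. \tag{3}$$
For each block with at least one addressee, draw a tree as follows.

1. Each addressee $i$ independently becomes a *relay* with probability $\min\{1,u_i/r_i\}$, and a *leaf* otherwise.
2. If there are relays, choose one uniformly as the *hub*. The server sends the block to the hub, which sends it to the other relays. If there are none, the server is the hub.
3. If there are leaves, independently choose node $j$ as the *distributor* with probability $g_j/g$. The hub sends the block to $j$, unless $j$ is the server or a relay. The distributor sends it to all leaves.

If $g=0$, there are no leaves, by (3). A peer with $g_j>0$ is never a leaf. The tree is therefore well defined and has depth at most three. Split the block among the finitely many outcomes in proportion to their probabilities, so that expected loads become actual loads.

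A peer acting as hub sends at most as many copies as there are relays. Each relay thus sends at most one copy on average in that role, and peer $i$ spends rate at most $\min\{r_i,u_i\}$ on it. The total rate into leaves is the left side of (3), so node $j$ spends rate at most $g_j$ as distributor. Hence peer $i$ uploads at rate at most $\min\{r_i,u_i\}+g_i=u_i$.

Apart from its work as distributor, the server sends at most one copy of each block. Its rate is at most $\Lambda+S$.

A peer receives a block not addressed to it only as distributor, and it then sends at least one copy. Its download rate is therefore at most $r_i+g_i=\max\{r_i,u_i\}\le d_i$. Q.E.D.

With an ideal rateless code, in which any one unit of distinct symbols determines the file, the server can address fresh symbols to the nested sets $\{i:r_i(e)>\theta\}$, $0\le\theta<D$. Lemma 2 then realizes every budget with server bandwidth $S+D$, without knowledge of the future. The rest of this section obtains a comparable result without a code.

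### B. The water-filling budget

**Lemma 3.** If a budget for $S$ exists, then there are *prices* $p_e$, *levels* $\lambda_i$, and a budget for $S$ such that
$$r_i(e)=\min\{d_i(e),(\lambda_i-p_e)^+\} \tag{4}$$
for every receiver $i$ and every epoch $e$ before $T_i$.

*Proof:* Minimize $\frac12\sum_{i,e}\Delta_e r_i(e)^2$ over all budgets. The constraints are linear, so Karush–Kuhn–Tucker multipliers exist. Let $\Delta_ep_e$ be the multiplier of the sum constraint in (1), and let $-\lambda_i$ be that of (2). The optimal $r_i(e)$ minimizes $\frac12r^2+(p_e-\lambda_i)r$ over $0\le r\le d_i(e)$. This gives (4). Q.E.D.

### C. The timetable

**Definition 4 (timetable).** Fix a budget and a subdivision of its epochs, and put $\pi_i(e)=r_i(e)\Delta_e$. A timetable of density $\Lambda$ is a jointly distributed family of random epochs $\tau_i$, one for each receiver, such that for every epoch $e$,
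$$\Pr[\tau_i=e]=\pi_i(e),\qquad \Pr[\tau_i=e\text{ for some }i]\le\Lambda\Delta_e .$$

Thus $\tau_i$ is the epoch in which receiver $i$ is to get a randomly chosen piece.

**Lemma 4.** If a budget for $S$ has a timetable of density $\Lambda$, then an uncoded scheme meets all deadlines with server bandwidth $S+\Lambda$.

*Proof:* Make one chunk for each possible value of the vector $(\tau_i)$, with size equal to its probability. In epoch $e$, address the chunk to the receivers with $\tau_i=e$. The chunks with at least one addressee satisfy the hypotheses of Lemma 2. Each receiver gets each chunk by its deadline. Q.E.D.

Both timetables below use a single Poisson process of unit intensity in the plane, whose horizontal axis is time. For a distribution $\rho$ on epochs and $a\ge0$, let $R(\rho,a)$ be the region between heights $0$ and $a\rho(e)/\Delta_e$ above each epoch $e$. It has area $a$, so it contains no Poisson point with probability $e^{-a}$. Given that it contains some, a uniformly chosen one lies above $e$ with probability $\rho(e)$.

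**Lemma 5.** Every budget has a timetable of density $(1+\ln N)D$.

*Proof:* Let $\tau_i$ be the epoch of a uniformly chosen Poisson point in $R(\pi_i,\ln N)$. If there is none, draw $\tau_i$ independently from $\pi_i$. Then $\tau_i$ has law $\pi_i$.

All these regions have height at most $D\ln N$. The probability that epoch $e$ is used is therefore at most
$$\Delta_eD\ln N+\frac1N\sum_i\pi_i(e)\le(1+\ln N)D\Delta_e .$$
Q.E.D.

A *bottomless rectangle* is a set of the form $[a,b]\times(-\infty,c]$. The following result removes the dependence on $N$.

**Coloring theorem** (Asinowski et al. [12, Corollary 4.1]). For every $k\ge1$, a finite set of points in the plane with distinct coordinates can be colored with $k$ colors so that every bottomless rectangle containing at least $3k-2$ of the points contains all $k$ colors.

**Lemma 6.** If every receiver has at most $m$ sessions, then every budget of the form (4) has a timetable of density $(4m+3)D$.

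*Proof:* The first three steps build random epochs whose laws are at most $16\pi_i$. The last step corrects these laws exactly.

*Step 1: slots and colors.* Choose an integer $k$ so large that $\delta=1/(4mDk)$ is at most $\min_e\Delta_e/15$. Divide epoch $e$ into $\lfloor\Delta_e/\delta\rfloor$ equal *slots*, which inherit its price and rates. Every slot $s$ satisfies
$$\delta\le\Delta_s\le16\delta/15. \tag{5}$$
Represent each slot by the point whose coordinates are its rank in time and its rank in increasing price, with ties broken arbitrarily. Color these points with $k$ colors by the coloring theorem.

*Step 2: every color serves every receiver.* Fix a receiver $i$, one of its sessions, and $\theta\in[0,D]$. By (4), the set of slots in that session with $r_i(s)>\theta$ is either empty or consists of those with $p_s<\lambda_i-\theta$. It is therefore cut out by a bottomless rectangle.

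If this set has $n$ elements, it contains $\lfloor n/(3k)\rfloor$ disjoint runs of $3k$ elements consecutive in time. Each run is again cut out by a bottomless rectangle. So each color occurs in the set at least $n/(3k)-1$ times.

Sum over the at most $m$ sessions and integrate over $\theta\in[0,D]$. For each color $c$, this gives
$$Z_{i,c}:=\sum_{s\text{ of color }c}r_i(s)\ \ge\ \frac1{3k}\sum_sr_i(s)-mD\ \ge\ \frac{15}{48k\delta}-mD=\frac{mD}4 . \tag{6}$$
The second inequality uses (2) and (5).

*Step 3: an approximate timetable.* Choose one color $c$ uniformly, the same for all receivers. Given $c$, let $\tau_i'$ equal the slot $s$ of color $c$ with probability $r_i(s)/Z_{i,c}$. By (5) and (6), the law $q_i$ of $\tau'_i$ satisfies
$$q_i(s)\le\frac{4r_i(s)}{kmD}=16\delta\,r_i(s)\le16\pi_i(s).$$

*Step 4: exact correction.* It follows that
$$\rho_i=\frac{16\pi_i-q_i}{15}$$
is a probability distribution. Take the Poisson process independent of Step 3. Let $\tau_i$ be the slot of a uniformly chosen Poisson point in $R(\rho_i,\ln16)$, and let $\tau_i=\tau_i'$ if there is none. The law of $\tau_i$ is
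$$\tfrac{15}{16}\rho_i+\tfrac1{16}q_i=\pi_i .$$

Every region has height at most $\frac{16}{15}D\ln16<3D$. A slot $s$ can therefore be used only if it has the chosen color or has a Poisson point of height between $0$ and $3D$ above it. This has probability at most
$$\frac1k+3D\Delta_s=4mD\delta+3D\Delta_s\le(4m+3)D\Delta_s .$$
Q.E.D.

## IV. Bounding the Server Bandwidth Saved by Coding

### A. Upper bound for known churn

**Theorem 1.** In every network of Section II with at most $m$ sessions per receiver,
$$S_{\rm bud}\le S_{\rm cod}\le S_{\rm unc}\le S_{\rm bud}+\min\{4m+3,\ 1+\ln N\}\,D .$$
In particular, if $m=1$, any deadlines met by a coded scheme with server bandwidth $S$ are met by an uncoded scheme with server bandwidth $S+7D$.

*Proof:* Lemma 1 gives the first two inequalities. Take a budget for $S_{\rm bud}$ of the form (4), using Lemma 3. Apply Lemma 4 to the better of the timetables in Lemmas 5 and 6. Q.E.D.

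### B. Lower bound for known churn

Let $G(m,N)$ be the supremum of $(S_{\rm unc}-S_{\rm cod})/D$ over networks with at most $N$ peers, helpers included, and at most $m$ sessions per receiver.

All lower bounds use networks of the following kind, with $D=1$. Receivers have upload bandwidth 0, and download bandwidth 1 while present. Each epoch has its own helpers, present only in that epoch, with both bandwidths equal to 1. Such a network has two properties.

- **(P1)** With server bandwidth 1, a common block of size $\Delta_e$ can be delivered in epoch $e$ to as many present receivers as there are helpers. The server splits the block equally among the helpers, and each helper sends its part to all those receivers.
- **(P2)** In an uncoded scheme, any piece that a receiver gets in epoch $e$ is sent by the server in epoch $e$. Indeed, the helpers start empty and the receivers do not upload.

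**Theorem 2.**

(a) $\frac13\le\sup_NG(1,N)\le7$.

(b) $G(m,N)=\Theta(\min\{m,\log N\})$, uniformly for $m\ge1$ and $N\ge18$.

(c) $\sup_mG(m,N)=(1+o(1))\ln N$ as $N\to\infty$.

*Proof:* Theorem 1 gives all the upper bounds.

(a) Take three epochs of length $1/2$, each with $2K$ helpers. There are three groups of $K$ receivers. Group X is present in epochs 1 and 2, group Y in epochs 2 and 3, and group Z in all three.

Let $A$ and $B$ be the halves of the file. Send $A$ to X and Z, then $B$ to X and Y, then $A\oplus B$ to Y and Z. By (P1), $S_{\rm cod}\le1$.

Now take an uncoded scheme with server bandwidth $S'$, and let $F_e$ be the set of pieces the server sends in epoch $e$. By (P2), both $F_1\cup F_2$ and $F_2\cup F_3$ are the whole file.

The total upload in epoch 2 is at most $K+S'/2$, of which X and Y need $K$. Some member of Z therefore gets at most $S'/(2K)$ in that epoch, and so $|F_1\cup F_3|\ge1-S'/(2K)$. Every piece lies in at least one $F_e$, and every piece of $F_1\cup F_3$ lies in at least two. Thus
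$$\frac{3S'}2\ge2-\frac{S'}{2K},\qquad\text{that is,}\qquad S'\ge\frac{4K}{3K+1}.$$
Letting $K\to\infty$ proves (a). Taking $K=2$ gives $G(1,18)\ge1/7$.

(b) Put $h=\min\{m,\lfloor\log_8N\rfloor\}$ and take $2h$ epochs of length $1/h$. For every set of $h$ epochs, let one receiver be present in exactly those epochs. Give each epoch one helper per present receiver. There are $(h+1)\binom{2h}h\le8^h\le N$ peers.

Use a Reed–Solomon code with one block per epoch, such that any $h$ blocks determine the file. By (P1), $S_{\rm cod}\le1$. By (P2), an uncoded server must send each piece in at least $h+1$ epochs, within total time 2. Hence $G(m,N)\ge(h-1)/2$. Together with $G(m,N)\ge1/7$, this proves (b).

(c) Fix $0<\varepsilon<1$. For large $n$, put $h=\lceil\ln^2n\rceil$ and take $h^2$ epochs of length $1/h$. Each of $n$ receivers is present in an independent, uniformly random set of $h$ epochs. With helpers and a code as in (b), there are $n(h+1)=n^{1+o(1)}$ peers, and $S_{\rm cod}\le1$.

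Let $t=\lfloor(1-\varepsilon)h\ln n\rfloor$. A receiver avoids a fixed set of at most $t$ epochs with probability at least
$$\Bigl(1-\frac t{h^2-h}\Bigr)^h=n^{-1+\varepsilon+o(1)} .$$
The probability that some such set meets the epochs of every receiver is at most $2^{h^2}\exp(-n^{\varepsilon+o(1)})$, which tends to 0. So there is a network in which every piece must be sent in more than $t$ epochs. The total time is $h$, and hence $S_{\rm unc}\ge(1-\varepsilon)\ln n$. Taking the largest $n$ with $n(h+1)\le N$ proves (c). Q.E.D.

### C. Upper bound and lower bound for unknown churn

**Definition 5 (online scheme).** An online scheme learns the length, bandwidths and budgeted rates of an epoch when the epoch begins. It knows nothing about later epochs. An online uncoded scheme has *deficit* $\eta$ if, for every budget, each receiver holds at least $1-\eta$ of the file at the end of its last epoch of positive budgeted rate.

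The proof of Lemma 1 turns any online coded scheme into a budget revealed in this way. Part (a) below therefore imitates every online coded scheme, up to the deficit.

**Theorem 3.** Let $0<\eta\le1/32$.

(a) For budgets for $S$, with any number of sessions, there is an online uncoded scheme with deficit $\eta$ and server bandwidth
$$S+2D\lceil\log_2(2/\eta)\rceil^2 .$$

(b) Let $L=\lfloor\log_8(1/(4\eta))\rfloor$. There is a family of networks with $\eta^{-O(1)}$ peers and at most $L+1$ sessions per receiver with the following properties. An online coded scheme delivers the whole file with server bandwidth $D$. Every online uncoded scheme with deficit $\eta$ needs server bandwidth at least $DL^2/16$, even if it is randomized and the deficit is measured in expectation.

*Proof of (a):* Put $c=\lceil\log_2(2/\eta)\rceil$. Let
$$y_i(t)=1-\int_0^tr_i(t')\,dt'$$
be the remaining budget of receiver $i$.

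A random piece is treated as follows. It has a label $z$, which equals 1 with probability $1/c$ and is otherwise uniform on $(0,1)$. If $z<\eta/2$, the piece is never sent. Otherwise, take a unit-intensity Poisson process of points $(t,v)$ with $0\le v\le2cD/z$. Receiver $i$ *takes* the piece at the first point satisfying
$$z/2\le y_i(t)\le z,\qquad v\le c\,r_i(t)/y_i(t). \tag{7}$$
The region (7) lies within the strip carrying the process.

For $y\in[z/2,z]$, the part of this region swept while $y_i$ falls from $z$ to $y$ has area $c\ln(z/y)$. The piece is therefore still untaken at remaining budget $y$ with probability $(y/z)^c$. In particular, receiver $i$ never takes it with probability at most $\eta/2+2^{-c}\le\eta$.

Given $z\geq\eta/2$, the remaining budget at the moment of taking has density $cy^{c-1}z^{-c}$ on $[z/2,z]$. Averaged over $z$, its density at $y\in(0,1)$ is at most
$$\Bigl(1-\frac1c\Bigr)\int_y^1cy^{c-1}z^{-c}\,dz+y^{c-1}=(1-y^{c-1})+y^{c-1}=1 .$$
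So receiver $i$ takes the piece in epoch $e$ with probability at most $r_i(e)\Delta_e$. These smaller rates still satisfy (1).

The probability that anyone takes the piece in epoch $e$ is at most the expected number of Poisson points in that epoch, which is
$$2D\bigl(1+(c-1)\ln(2/\eta)\bigr)\Delta_e\le2c^2D\Delta_e .$$

To obtain a scheme, keep the file partitioned according to which receivers took a piece in which earlier epochs. At the start of an epoch, split each part according to the conditional law of the set of receivers that take the piece in this epoch. By (7), that law depends only on information already revealed. Deliver the resulting chunks by Lemma 2 with $\Lambda=2c^2D$. Q.E.D.

*Proof of (b):* Rescale time so that $D=1$. For $1\le l\le L$, put $n_l=L2^l$, and put $K=16\cdot64^Ln_L$. Divide $[0,2]$ into epochs of length $1/n_L$. Use a network of the kind in Section IV-B, with $LK$ helpers per epoch and $L$ groups of $K$ receivers. All deadlines equal 2. The number of peers is $2^{O(L)}$.

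A receiver in group $l$ is first present during $[0,1-2^{-l}]$. Divide $[1,2]$ into $n_l$ equal *$l$-slots*, each a union of epochs. The receiver returns during $L$ distinct $l$-slots, chosen uniformly and independently of the other receivers.

Each receiver is present for total time 1, so its budgeted rate is 1 whenever it is present. By (P1), sending a new Reed–Solomon block in each epoch delivers the file online with server bandwidth 1.

Now take an online uncoded scheme with server bandwidth $S'$. For a piece $x$, let $f_l(x)$ be the fraction of group $l$ that lacks $x$ at time 1. Let $B(x)$ be the number of epochs in $[1,2]$ in which the server sends $x$. Then
$$\int_0^1 f_l(x)\,dx\ge2^{-l},\qquad\int_0^1B(x)\,dx\le S'. \tag{8}$$

Condition on the scheme's random choices. This fixes its state at time 1, and the return slots remain independent and uniform. Fix $x$ and $l$. For a set $Z$ of at most $n_l/4$ $l$-slots, let $X_Z$ count the members of group $l$ that lack $x$ at time 1 and return in no slot of $Z$. Since $L\le n_l/2$, a receiver avoids $Z$ with probability at least
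$$\Bigl(\frac{3n_l/4-L}{n_l}\Bigr)^L\ge4^{-L}.$$
Thus $\mathbb EX_Z\ge4^{-L}Kf_l(x)$.

Each $X_Z$ is a sum of at most $K$ independent indicators, and there are at most $2^{n_l}$ sets $Z$. Hoeffding's lemma and the standard bound for a maximum of subgaussian variables give
$$\mathbb E\max_Z(\mathbb EX_Z-X_Z)\le\sqrt{Kn_l}.$$
The maximum is nonnegative, because $Z=\emptyset$ contributes zero.

Suppose $B(x)\le n_l/4$, and let $Z$ be the set of $l$-slots in which the server sends $x$. By (P2), at least $X_Z$ members of group $l$ never get $x$. Take expectations, including over the scheme's choices, divide by $K$, and integrate over $x$. The deficit bound gives
$$\eta\ge4^{-L}\,\mathbb E\int f_l(x)\,\mathbf 1\{B(x)\le n_l/4\}\,dx-\sqrt{n_l/K}.$$
Both $\eta$ and $\sqrt{n_l/K}$ are at most $8^{-L}/4$. The expected integral is therefore at most $2^{-L-1}\le2^{-l-1}$. By (8) and $f_l\le1$,
$$\mathbb E\,\bigl|\{x:B(x)>n_l/4\}\bigr|\ge2^{-l-1}.$$
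Since the numbers $n_l$ double with $l$, we have $B\ge\sum_l(n_l/8)\mathbf 1\{B>n_l/4\}$. Hence
$$S'\ge\sum_{l=1}^L\frac{n_l}8\,2^{-l-1}=\frac{L^2}{16}.$$
Q.E.D.

For networks with at most $N$ peers and deficit $N^{-2}$, the worst-case online saving from coding is thus $\Theta(D\log^2N)$. The upper bound is part (a). For the lower bound, apply part (b) with $\eta=N^{-\gamma}$, where the constant $0<\gamma\le2$ is small enough that the construction has at most $N$ peers.

### D. A practical solution for reciprocal rates

The networks in the lower bounds rely on peers that upload much faster than they download. The water-filling rates of [1] exclude this, since they satisfy
$$u_i\le r_i\le d_i,\qquad\sum_i(r_i-u_i)\le S-\max_iu_i . \tag{9}$$
Such rates need neither coding nor foresight. This is simplest to state for a file of equal chunks sent in rounds, with forwarding allowed within a round.

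**Theorem 4.** Measure rates and bandwidths in chunks per round and assume they are integers. Suppose (9) holds for the unfinished receivers present in a round. Then, whatever chunks they currently hold, an uncoded scheme with server bandwidth $S$ gives each such receiver $i$ either $r_i$ new chunks or all its missing chunks in that round.

*Proof:* Make one pass for each $\theta=1,\dots,\max_iu_i$. It involves the receivers with $u_i\ge\theta$ that are still unfinished after the earlier passes.

Choose a chunk $x_1$ that one of them lacks, and let $H_1$ consist of all who lack it. Among the rest, choose a missing chunk $x_2$, and let $H_2$ consist of all the rest who lack it. Continue until the receivers are partitioned into $H_1,\dots,H_k$. Every member of $H_j$ already holds $x_{j-1}$ when $j>1$.

Form a path from the server through $H_k,H_{k-1},\dots,H_1$. The server sends $x_k$. Within $H_j$, the members pass on $x_j$. For $j>1$, the last member of $H_j$ sends $x_{j-1}$ to the first member of $H_{j-1}$. Each receiver on the path gains one new chunk and uploads at most one.

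The passes cost the server at most $\max_iu_i$ chunks. It then sends up to $r_i-u_i$ further missing chunks directly to each receiver $i$, which (9) permits. Q.E.D.

In particular, the allocation of [1] can be recomputed after every arrival and departure and realized without coding, up to integer rounding.

## V. Optimizing Weighted Average Download Time

In this section every peer is a receiver. Peer $i$ joins at a known time $a_i$, has weight $w_i>0$, and has constant bandwidths $u_i\le d_i$, with $d_i>0$. The scheduler chooses its completion time $T_i$, and the peer stays until $T_i+\sigma_i$, where $\sigma_i\in[0,\infty]$ is given. This covers peers that leave on completion and peers that stay forever.

For $S>0$, let $W^*(S)$ be the infimum of the WADT $\sum_iw_i(T_i-a_i)$ over all coded schemes with server bandwidth $S$.

The rounding below combines the bit-by-bit method of [19] with the following result.

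**Gram–Schmidt walk** (Bansal, Dadush, Garg and Lovett [18, Theorem 1.3]). Given vectors of Euclidean norm at most 1, a randomized polynomial-time algorithm chooses signs such that the signed sum $Y$ satisfies $\mathbb E\exp\langle\theta,Y\rangle\le\exp(20\|\theta\|_2^2)$ for every vector $\theta$.

**Theorem 5.** Let the finite data and $\varepsilon\in(0,1]$ be rational, with total encoding length $n$. In expected time polynomial in $n$ and $1/\varepsilon$, one can compute completion times with WADT at most $(1+\varepsilon)W^*(S)$ that are achievable by an uncoded scheme with server bandwidth
$$S+O\bigl(D\log^{5/2}(n/\varepsilon)\bigr).$$

*Proof:* Serving the peers one at a time from the server gives some WADT $W_0$. It suffices to consider $1/d_i\le T_i-a_i\le W_0/w_i$. Round $T_i-a_i$ up to the form $(1+\varepsilon)^k/d_i$. This only lengthens stays, so budgets remain valid. It leaves polynomially many candidate times for each peer.

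Introduce a *sub-peer* $j=(i,T)$ for each candidate time $T$ of peer $i$. It has cost $w_i(T-a_i)$ and upload profile $u_j=u_i\mathbf 1_{[a_i,T+\sigma_i]}$. The arrival, candidate and departure times define $M$ epochs up to the last candidate time, where $M$ is polynomial in $n/\varepsilon$. Assume $M\ge2$, subdividing if necessary.

Minimize the $y$-weighted sum of the costs subject to
$$y_j\ge0,\qquad\sum_{j\text{ of peer }i}y_j=1,\qquad\sum_ex_j(e)\Delta_e=y_j,$$
$$0\le x_j(e)\le d_iy_j\mathbf 1\{e\subseteq[a_i,T]\},\qquad\sum_jx_j(e)\le S+\sum_jy_ju_j(e).$$
By the proof of Lemma 1, this linear program has value at most $(1+\varepsilon)W^*(S)$.

Fix an optimal $y$ and discard the sub-peers with $y_j=0$. The convex quadratic program of Lemma 3, with demands $y_j$, is solvable in polynomial time. It makes each $x_j$ a nonincreasing function of a common price on the window of $j$. Define the fixed vectors
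$$r_j=x_j/y_j,\qquad v_j=r_j-u_j .$$
Then $\|v_j\|_\infty\le D$, and the load $\sum_jy_jv_j$ is at most $S$ in every epoch.

*Balancing.* Rank the epochs by time and by price. A *box* is the intersection of a dyadic interval of time ranks with a dyadic interval of price ranks. Let $A$ be the epoch–box incidence matrix. Each row has $O(\log^2M)$ ones, and each bottomless rectangle is a disjoint union of $O(\log^2M)$ boxes.

Decomposing $r_j$ into level sets writes $v_j$ as a combination of indicators of bottomless rectangles, with total absolute coefficient at most $2D$. Hence $v_j=Az_j$ for an explicit $z_j$ with $\|z_j\|_2=O(D\log M)$.

Apply the Gram–Schmidt walk to any list of differences $z_j-z_{j'}$, and take a union bound over the $M$ rows of $A$. With probability at least $1/2$, the signs satisfy
$$\Bigl\|\sum\pm(v_j-v_{j'})\Bigr\|_\infty=O(D\log^{5/2}M). \tag{10}$$
The walk can be repeated until (10) holds.

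*Rounding.* Choose the least $b$ such that $2^b$ is at least the number of sub-peers. Round each $y_j$ down to a multiple of $2^{-b}$, and give each peer's removed mass to its cheapest remaining sub-peer. The cost does not rise, and the load changes by at most $2D$.

Now take $h=b,b-1,\dots,1$ in turn. All $y_j$ are multiples of $2^{-h}$, and each peer has an even number of odd multiples. Pair these within each peer, and choose signs for the pairs by (10). Move mass $2^{-h}$ within each pair in the direction of its sign. Reverse all signs if necessary, so that the cost does not rise. The $y_j$ become nonnegative multiples of $2^{-h+1}$, and the load changes by $2^{-h}O(D\log^{5/2}M)$.

At the end, each peer has exactly one selected sub-peer. The selected rates $r_j$ form a budget for $S+O(D\log^{5/2}M)$. Theorem 1 with $m=1$ completes the proof. Q.E.D.

## VI. Conclusions

Table I collects the worst-case server bandwidth saved by coding in the model of Section II. When churn is known and each receiver has one session, the constant-gap picture that [1] gave for static networks extends to dynamic networks, and it holds without coding. Reconnections and an unknown future can each add a logarithmic factor.

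**Table I. Worst-case saving from coding, with helpers allowed**

| Future | Sessions per receiver | Uncoded delivery | Saving |
|---|---|---|---|
| Known | 1 | Whole file | Between $D/3$ and $7D$ (supremum over $N$) |
| Known | At most $m$ | Whole file | $\Theta(D\min\{m,\log N\})$ |
| Known | Unrestricted | Whole file | $(1+o(1))D\ln N$ |
| Unknown | Unrestricted | All but $N^{-2}$ | $\Theta(D\log^2N)$ |

Three questions remain open: the best constant in the first row, the online saving when no deficit is allowed, and whether Theorem 5 holds with an addition depending only on $D$ and $\varepsilon$.
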